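# An unconditional L¹ error bound for neural network approximations of classical Keller–Segel solutions in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study residual-based approximation of the fully parabolic Keller–Segel system on a smooth bounded domain of any dimension. On every time interval on which a classical solution exists, we prove that the $L^\infty_tL^1_x$ error is at most a constant times the $L^1$ loss, provided the boundary loss measures the total fluxes. The loss need not be small, and no bound or sign condition is imposed on the network. The constant may be taken to depend on either the solution or the network alone. If the cell density is also observed and chemotactic transport is nontrivial, a bound of the same kind holds for the sensitivity, within any bounded range. Examples show that the $L^1$ estimate fails when the boundary loss contains only the normal derivatives, and that in dimensions three and higher the $L^1$ loss controls no $L^s$ norm of the density error with $s>1$.

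**Keywords:** Patlak–Keller–Segel equation; artificial neural networks; a posteriori error bound; relative entropy; inverse problem

## 1. Introduction

Cells that follow a chemical signal of their own making tend to aggregate. The standard model of this process, due to Patlak, Keller and Segel [1, 2], is

$$
\begin{aligned}
\partial_tu&=D_u\Delta u-\nabla\cdot(\chi u\nabla v),\\
\partial_tv&=D_v\Delta v+\alpha u-\beta v,\qquad (u,v)|_{t=0}=(u_0,v_0),
\end{aligned}\tag{1}
$$

in $Q=(0,T)\times\Omega$. Here $u$ is the cell density and $v$ is the signal. Throughout, $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain with smooth boundary, $D_u,D_v>0$, and $\chi,\alpha,\beta\in\mathbb R$. Unless stated otherwise, we impose the no-flux conditions

$$
(D_u\nabla u-\chi u\nabla v)\cdot n=0,\qquad \partial_nv=0\qquad\text{on }\Sigma=(0,T)\times\partial\Omega. \tag{2}
$$

A neural network can be trained to solve (1) by minimizing its residuals [3], so one needs to know whether the loss controls the error. Hwang, Lee and Hwang [4, Theorem 1] stated, for $d=1$, that the space-time $L^1$ error is bounded by a constant times the $L^1$ norms of the equation, initial and Neumann residuals. The calculation supporting that statement is an $L^2$ energy estimate. It assumes an $L^\infty$ bound on the density error and pointwise smallness of a boundary residual.

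We prove the $L^1$ bound without these assumptions, uniformly in time and in every dimension. The loss needs one change: its boundary term must measure the total cell flux. Without that change, the statement in [4] cannot hold with a constant independent of the network (Proposition 8). We also treat Dirichlet data and the estimation of $\chi$.

## 2. Materials and methods

### 2.1. Approximation solution

Error bounds for residual minimization are usually derived from a stability estimate for the equation [5, 6]. For Keller–Segel systems, the closest estimates that we know are those of Giesselmann and Kwon [7], Giesselmann and Kolbe [8], and Hoffmann and Giesselmann [9]. They concern parabolic–elliptic models in dimensions at most three, and they are conditional: a computable quantity involving the residual must be small. Kolbe and Kwon [10] need no smallness, but treat a different, parabolic–elliptic model with local sensing. These works use $L^2$ and $H^{-1}$ norms, and [7, 9] also certify existence, so our theorem does not contain them. For fully parabolic systems, related results are continuous dependence for small data in the plane [11] and weak–strong uniqueness under volume filling, where the density is bounded [12].

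The obstacle for (1) is the product of the density error with the gradient of the signal error. It cannot be treated as a small perturbation in $L^1$. Indeed, on balls in dimension $d\ge3$, every positive radial initial density is an $L^1$ limit of densities belonging to solutions that blow up [13].

We use a relative entropy that is switched off where the *signal error* is large. There it is replaced by $|u|$, which obeys Kato's inequality [14] for every drift. Cutoffs in relative entropies were introduced by Fischer [15] for reaction–diffusion systems and developed in [16, 17]; those cutoffs act on large densities. The weighted gradient estimate that we use for $L^1$ data goes back to Boccardo and Gallouët [18]. The entropy controls small errors only quadratically. To get the linear rate, we show that a bounded truncation of the error solves a heat equation whose source is controlled by the entropy dissipation.

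### 2.2. Deep learning algorithm

Let $X$ be the space of pairs $U=(u,v)$ for which $U,\partial_tU,\nabla U,\nabla^2U$ are continuous on $\overline Q$. A *classical solution* is a solution in $X$.

Every network with a smooth activation belongs to $X$. Networks with one hidden layer and activation $\tanh$ approximate any $C^2$ function on compact sets, together with its derivatives up to order two [19, Theorem 4.1]. By extension and mollification, they are dense in $X$.

Our estimates hold for all of $X$, so the architecture and optimizer play no role. All losses are exact integrals. The error of replacing them by sums over input points is not considered.

### 2.3. Loss functions

For $U\in X$, put $J=D_u\nabla u-\chi u\nabla v$ and define the residuals

$$
r_1=\partial_tu-\nabla\cdot J,\quad r_2=\partial_tv-D_v\Delta v-\alpha u+\beta v,\quad b_1=J\cdot n,\quad b_2=D_v\partial_nv .
$$

The $L^1$ loss is $\mathrm{Loss}_1=l_1+l_2+l_3$, where

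$$
l_1=\iint_Q(|r_1|+|r_2|),\quad l_2=\int_\Omega(|u(0)-u_0|+|v(0)-v_0|),\quad l_3=\iint_\Sigma(|b_1|+|b_2|).
$$

Let $m(s)=\min\{s^2,|s|\}$. Replacing each $|\cdot|$ above by $m(\cdot)$ defines $\mathrm{Loss}_m$. Replacing it by $|\cdot|^2$ defines the mean-square loss $\mathrm{Loss}_2$. We have $\mathrm{Loss}_m\le\mathrm{Loss}_2$ and $\mathrm{Loss}_1\le C\,\mathrm{Loss}_2^{1/2}$.

With $\|\cdot\|_1=\|\cdot\|_{L^1(\Omega)}$, set

$$
\mathcal E(U,U^*)=\sup_{0\le t\le T}\big(\|u-u^*\|_1+\|v-v^*\|_1\big)+\iint_Q|\nabla(v-v^*)|,
$$

$$
N(U)=\sup_Q\big(|u|+|\nabla u|+|\nabla v|\big).
$$

### 2.4. Error bound with loss

**Theorem 1.** *Let $U^*$ be a classical solution of (1), (2) on $[0,T]$. Let $U\in X$ and suppose that $\min\{N(U),N(U^*)\}\le M$. Then*

$$
\mathcal E(U,U^*)\le C\,\mathrm{Loss}_1(U), \tag{3}
$$

$$
\sup_{0\le t\le T}\int_\Omega\big(m(u-u^*)+m(v-v^*)\big)\le C\,\mathrm{Loss}_m(U). \tag{4}
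$$

*The constant depends only on $\Omega,T,D_u,D_v,\alpha,\beta,M$ and an upper bound for $|\chi|$.*

*If instead $U^*$ is a classical solution of (1) with Dirichlet data and $U=U^*$ on $\Sigma$, then (3) and (4) hold with the boundary loss omitted.*

With $M=N(U^*)$, one constant serves all networks. With $M=N(U)$, the constant uses no information about the solution.

We prove a symmetric statement. Until the end of the proof, $U,U^*\in X$ are arbitrary pairs with $N(U^*)\le M$, and starred quantities belong to $U^*$. Write

$$
w=u-u^*,\qquad z=v-v^*,\qquad \mu=m(w)+m(z),\qquad R=|r_1|+|r_2|+|r_1^*|+|r_2^*|.
$$

There are two cases:

- **(F)** Nothing is assumed on $\Sigma$, and $B=|b_1|+|b_2|+|b_1^*|+|b_2^*|$.
- **(D)** $U=U^*$ on $\Sigma$, and $B=0$.

We shall show that

$$
\mathcal E(U,U^*)\le C\delta,\qquad \delta:=\|w(0)\|_1+\|z(0)\|_1+\iint_QR+\iint_\Sigma B, \tag{5}
$$

$$
\sup_t\int_\Omega\mu\le C\Big(\int_\Omega\mu(0)+\iint_Qm(R)+\iint_\Sigma m(B)\Big). \tag{6}
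$$

Both sides of (5) and (6) are unchanged when the pairs are exchanged, and $m(\sum_{i=1}^4|s_i|)\le16\sum_{i=1}^4 m(s_i)$. Hence (5) and (6) imply Theorem 1.

**Notation and pointwise bounds.** Define

$$
\eta=\frac1{1+z^2},\qquad \xi=\arctan z,\qquad \theta=\tanh w,\qquad \omega=1-\theta^2,\qquad \sigma=\operatorname{sgn}u,
$$

$$
Y=\eta\theta,\qquad \kappa=|\xi|+|Y|,\qquad p=\eta\omega|\nabla w|^2,\qquad q=\eta|\nabla z|^2 .
$$

Primes on $\eta$ denote derivatives in $z$. The errors satisfy

$$
\partial_tw=\nabla\cdot I+r_1-r_1^*,\qquad \partial_tz=D_v\Delta z+f,
$$

where

$$
I=J-J^*=D_u\nabla w-\chi P,\qquad P=u\nabla z+w\nabla v^*,\qquad f=\alpha w-\beta z+r_2-r_2^* .
$$

Direct calculation gives

$$
|\eta'|\le2\eta|\xi|\le\pi\eta,\qquad |\eta''|\le6\eta,\qquad 1-\eta\le\min\{|\xi|,m(z)\}, \tag{7}
$$

$$
\kappa\le\min\{3,|w|+|z|\},\qquad \kappa^2\le C\mu,\qquad |\nabla\kappa|^2\le C(p+q),\qquad \kappa|s|\le C(\kappa^2+m(s)) \tag{8}
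$$

for every real $s$. For the last inequality, consider $|s|\le1$ and $|s|>1$ separately. In particular, $\kappa|f|\le C\mu+\kappa R$.

We also have

$$
|\theta-\sigma|\le C\omega,\qquad \omega|P|\le C(|\nabla z|+|w|),\qquad \eta\omega|P|^2\le C(q+\mu). \tag{9}
$$

Indeed, if $|w|>M$, then $\sigma=\operatorname{sgn}w$ and $|\theta-\sigma|=1-|\theta|\le\omega$. If $|w|\le M$, then $\omega$ is bounded below. The other two bounds follow from $\omega\le4e^{-2|w|}$ and $|u|\le|w|+M$, which give $\omega(|u|+u^2)\le C$ and $\omega w^2\le Cm(w)$.

**Lemma 2.** *For $0\le t\le T$,*

$$
\int_\Omega\mu(t)+\int_0^t\!\!\int_\Omega(p+q)\le C\Big(\int_\Omega\mu(0)+\int_0^t\!\!\int_\Omega(\mu+\kappa R)+\int_0^t\!\!\int_{\partial\Omega}\kappa B\Big). \tag{10}
$$

*Proof.* Let $\Phi(s)=\log\cosh s$ and $\Psi(s)=\int_0^s\arctan\tau\,d\tau$. Both are bounded above and below by positive multiples of $m(s)$. Put

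$$
H=\eta\,\Phi(w)+(1-\eta)|u|,\qquad h=\Phi(w)-|u| .
$$

Since $|s|-\log2\le\Phi(s)\le|s|$, we have $|h|\le M+\log2$. Also $H=\Phi(w)-(1-\eta)h$, so (7) gives $|H-\Phi(w)|\le Cm(z)$. Thus $H+K\Psi(z)$ is comparable to $\mu$ for every sufficiently large constant $K$.

The function $H$ is Lipschitz, and for almost every $t$,

$$
\frac d{dt}\int_\Omega H=\int_\Omega\eta'h\,\partial_tz+\int_\Omega Y\partial_tw+\int_\Omega(1-\eta)\sigma\,\partial_tu .
$$

Integration by parts in the first two terms gives

$$
\int_\Omega\eta'h\,\partial_tz=-D_v\int_\Omega\big(\eta''h|\nabla z|^2+\eta'\nabla z\cdot\nabla h\big)+\int_\Omega\eta'hf+\int_{\partial\Omega}\eta'h\,(b_2-b_2^*),
$$

$$
\int_\Omega Y\partial_tw=-\int_\Omega\big(\eta\omega\nabla w+\eta'\theta\nabla z\big)\cdot I+\int_\Omega Y(r_1-r_1^*)+\int_{\partial\Omega}Y(b_1-b_1^*).
$$

For the third term, test $\partial_tu=\nabla\cdot J+r_1$ with $(1-\eta)\sigma_\varepsilon(u)$, where $\sigma_\varepsilon(s)=s(s^2+\varepsilon^2)^{-1/2}$. Since $0\le s^2\sigma_\varepsilon'(s)\le\varepsilon$,

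$$
-\sigma_\varepsilon'(u)\nabla u\cdot J\le\frac{\chi^2}{4D_u}\sigma_\varepsilon'(u)u^2|\nabla v|^2\le\frac{\varepsilon\chi^2}{4D_u}|\nabla v|^2 .
$$

Letting $\varepsilon\to0$ with $U$ fixed, we obtain

$$
\int_\Omega(1-\eta)\sigma\,\partial_tu\le\int_\Omega\eta'\sigma\nabla z\cdot J+\int_\Omega(1-\eta)|r_1|+\int_{\partial\Omega}(1-\eta)|b_1| .
$$

Now add the three relations. Because $\nabla h=(\theta-\sigma)\nabla w-\sigma\nabla u^*$ almost everywhere, the terms containing $\eta'\nabla z$ combine into $\eta'\nabla z\cdot V$, where

$$
V=-D_v\nabla h-\theta I+\sigma J=(\sigma-\theta)(D_v\nabla w+I)+\sigma(D_v\nabla u^*+J^*).
$$

This is the key cancellation: the uncontrolled fluxes occur only with the factor $\sigma-\theta$. By (7), (9) and Young's inequality,

$$
|\eta'\nabla z\cdot V|\le C\eta|\nabla z|\big(\omega|\nabla w|+\omega|P|+|\xi|\big)\le\tfrac14D_up+C(q+\mu),
$$

$$
-\eta\omega\nabla w\cdot I\le-\tfrac34D_up+C(q+\mu),\qquad |\eta''h||\nabla z|^2\le Cq .
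$$

Every remaining integrand contains one of the factors $\eta'h$, $Y$, $1-\eta$, and each of these is bounded in modulus by $C\kappa$. In case (D), $\kappa=0$ on $\Sigma$, so the boundary terms vanish. In both cases,

$$
\frac d{dt}\int_\Omega H+\frac{D_u}2\int_\Omega p\le C_1\int_\Omega q+C\int_\Omega(\mu+\kappa R)+C\int_{\partial\Omega}\kappa B .
$$

Testing the equation for $z$ with $\xi$ gives

$$
\frac d{dt}\int_\Omega\Psi(z)+D_v\int_\Omega q\le C\int_\Omega(\mu+\kappa R)+\int_{\partial\Omega}\kappa B .
$$

Enlarge $K$ so that $KD_v\ge C_1+1$. Adding $K$ times the second inequality to the first and integrating in time proves (10). □

**Lemma 3.** *The function $Y$ satisfies*

$$
\partial_tY=\nabla\cdot(D_u\nabla Y-A)+a-\eta\omega r_1^*, \tag{11}
$$

*where*

$$
|A|\le C(|\nabla z|+|w|),\qquad |a|\le C\big(p+q+|w|+|z|+|r_1|+|r_2|+|r_2^*|\big). \tag{12}
$$

*On $\Sigma$ we have $|(D_u\nabla Y-A)\cdot n|\le CB$ in case (F), and $Y=0$ in case (D).*

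*Proof.* By the chain rule,

$$
\partial_tY=\eta\omega(\nabla\cdot I+r_1-r_1^*)+\eta'\theta(D_v\Delta z+f).
$$

Set

$$
A=(D_u-D_v)\eta'\theta\nabla z+\chi\eta\omega P,
$$

$$
a=\eta\omega r_1+\eta'\theta f-\nabla(\eta\omega)\cdot I-D_v\nabla(\eta'\theta)\cdot\nabla z .
$$

Then $D_u\nabla Y-A=\eta\omega I+D_v\eta'\theta\nabla z$, which proves (11). The normal component of this field is $\eta\omega(b_1-b_1^*)+\eta'\theta(b_2-b_2^*)$, which gives the boundary estimate.

The bound for $A$ follows from (7) and (9). For $a$, note that

$$
|\nabla(\eta\omega)|\le C\eta\omega(|\nabla z|+|\nabla w|),\qquad |\nabla(\eta'\theta)|\le C\eta(|\nabla z|+\omega|\nabla w|).
$$

By (9), $\eta\omega|I|^2\le C(p+q+\mu)$. Young's inequality and $\mu\le|w|+|z|$ finish the proof. □

*Proof of Theorem 1.* We first prove (6). By (8), $\kappa R\le C(\mu+m(R))$ and $\kappa B\le C(\kappa^2+m(B))$. The trace inequality and (8) give, for every $\varepsilon>0$,

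$$
\int_{\partial\Omega}\kappa^2\le\varepsilon\int_\Omega(p+q)+C_\varepsilon\int_\Omega\mu .
$$

Insert these bounds in (10), absorb the term with $\varepsilon$, and apply Grönwall's lemma. This proves (6).

For (5), put $S(t)=\|w(t)\|_1+\|z(t)\|_1$ and $F(t)=\delta+\int_0^tS$. Since $\kappa\le3$ and $\mu\le|w|+|z|$, Lemma 2 gives

$$
\int_\Omega\mu(t)+\int_0^t\!\!\int_\Omega(p+q)\le CF(t). \tag{13}
$$

Let $G$ be the Neumann heat kernel of $\Omega$ in case (F), and the Dirichlet heat kernel in case (D). It is symmetric and nonnegative, and $\int_\Omega G(t,x,y)\,dy\le1$. On bounded time intervals it satisfies the classical estimate [20, 21]

$$
|\nabla_xG(t,x,y)|\le Ct^{-(d+1)/2}e^{-c|x-y|^2/t},\qquad x,y\in\overline\Omega .
$$

Thus the integral of $|\nabla_xG|$ in either space variable is at most $Ct^{-1/2}$.

Write $g(t)=\|f(t)\|_1+\int_{\partial\Omega}B(t)$. Duhamel's formula for $z$, including the boundary flux in case (F), yields $\|z(t)\|_1\le\|z(0)\|_1+\int_0^tg$ and

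$$
\|\nabla z(s)\|_1\le Cs^{-1/2}\|z(0)\|_1+C\int_0^s(s-\tau)^{-1/2}g(\tau)\,d\tau .
$$

Using $\int_\tau^t(t-s)^{-1/2}(s-\tau)^{-1/2}ds=\pi$, we get

$$
\|z(t)\|_1+\int_0^t\frac{\|\nabla z(s)\|_1}{\sqrt{t-s}}\,ds\le C\Big(\|z(0)\|_1+\int_0^tg\Big). \tag{14}
$$

The right side is at most $CF(t)$.

Fix $t>0$ and $\psi\in C_c^\infty(\Omega)$ with $|\psi|\le1$. Let $\varphi(s)=e^{(t-s)D_u\Delta}\psi$, with the same boundary condition as $G$. Then $|\varphi|\le1$ and $|\nabla\varphi(s)|\le C(t-s)^{-1/2}$. Testing (11) with $\varphi$ gives

$$
\begin{aligned}
\int_\Omega Y(t)\psi={}&\int_\Omega Y(0)\varphi(0)+\int_0^t\!\!\int_\Omega\big(A\cdot\nabla\varphi+(a-\eta\omega r_1^*)\varphi\big)\\
&+\int_0^t\!\!\int_{\partial\Omega}\varphi\,(D_u\nabla Y-A)\cdot n .
\end{aligned}
$$

The last term vanishes in case (D). Use $|Y(0)|\le|w(0)|$, Lemma 3, (13) and (14), and take the supremum over $\psi$. This gives

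$$
\|Y(t)\|_1\le CF(t)+C\int_0^t\frac{\|w(s)\|_1}{\sqrt{t-s}}\,ds .
$$

To recover $w$ from $Y$, observe that $s-\tanh s=\int_0^s\tanh^2\le\Phi(s)$ for $s\ge0$. Hence

$$
|w|\le|\theta|+\Phi(w)\le|Y|+(1-\eta)+\Phi(w)\le|Y|+C\mu .
$$

Combining the last two displays with (13) and (14), we find

$$
S(t)\le C\delta+C\int_0^t\frac{S(s)}{\sqrt{t-s}}\,ds .
$$

For $\lambda>0$, the finite number $S_\lambda=\sup_te^{-\lambda t}S(t)$ therefore satisfies $S_\lambda\le C\delta+C\sqrt{\pi/\lambda}\,S_\lambda$. Taking $\lambda$ large gives $\sup_tS\le C\delta$. Finally, (14) at $t=T$ gives $\iint_Q|\nabla z|\le C\delta$. This proves (5). □

**Remark 4.** The boundary loss in [4, Theorem 1] is $l_3'=\iint_\Sigma(|\partial_nu|+|\partial_nv|)$. Since $l_3\le C(1+\sup_\Sigma|u|)\,l_3'$, the estimate stated there follows from (3) in every dimension, as soon as the boundary values of $u$ are bounded. For uniformly bounded errors, (4) becomes an $L^\infty_tL^2_x$ bound by $C\,\mathrm{Loss}_2^{1/2}$.

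**Remark 5.** The linear rate in (3) is optimal. The pair $(u^*,v^*+\varepsilon e^{-\beta t})$, $\varepsilon>0$, has loss $\varepsilon|\Omega|$ and error at least $\varepsilon|\Omega|$. Moreover, by density, the infimum of the loss over $\tanh$ networks is zero. Theorem 1 shows that every minimizing sequence converges to $U^*$, however large its weights become.

## 3. Results

### 3.1. Theoretical results

The networks in [4] are trained on an interval with Dirichlet data, and the boundary mismatch is penalized in $H^1(0,T)$. The weaker $W^{1,1}(0,T)$ norm is enough.

**Corollary 6.** *Let $\Omega=(-1,1)$, and let $U^*$ be a classical solution of (1) with Dirichlet data. If $U\in X$ and*

$$
l_D:=\sum_{x=\pm1}\|(U-U^*)(\cdot,x)\|_{W^{1,1}(0,T)}\le1,
$$

*then $\mathcal E(U,U^*)\le C(l_1+l_2+l_D)$, where $C$ depends on $U^*$ but not on $U$.*

*Proof.* Let $\ell=(\ell_1,\ell_2)$ be affine in $x$ and equal to $U-U^*$ at $x=\pm1$. Then

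$$
\sup_Q(|\ell|+|\partial_x\ell|)+\iint_Q|\partial_t\ell|\le Cl_D .
$$

The pair $\widetilde U=U^*+\ell$ agrees with $U$ on $\Sigma$ and satisfies $N(\widetilde U)\le N(U^*)+C$. Its residuals are

$$
\partial_t\ell_1+\chi\,\partial_x\big(\ell_1\partial_xv^*+(u^*+\ell_1)\partial_x\ell_2\big),\qquad \partial_t\ell_2-\alpha\ell_1+\beta\ell_2 .
$$

Both have $L^1(Q)$ norm at most $Cl_D$. Apply (5) in case (D) to $U$ and $\widetilde U$, and use $\mathcal E(\widetilde U,U^*)\le Cl_D$. □

We turn to the inverse problem, in which $\chi$ is trained together with the network. Identification of the sensitivity by regularized least squares was studied in [22]. In the following result, the trained pair need not solve any equation, and the signal is observed only through its initial value.

**Theorem 7.** *Let $U^*$ be a classical solution of (1), (2) with sensitivity $\chi^*$. Let $Q_0=(0,T_0)\times\Omega$ with $0<T_0\le T$, and suppose that $k=\nabla\cdot(u^*\nabla v^*)$ is not identically zero in $Q_0$. For every $\Lambda>0$ there is a constant $C$ such that*

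$$
|\chi-\chi^*|+\mathcal E(U,U^*)\le C\Big(\mathrm{Loss}_1(U;\chi)+\|u-u^{\rm obs}\|_{L^1(Q_0)}+\|u^{\rm obs}-u^*\|_{L^1(Q_0)}\Big)
$$

*for all $|\chi|\le\Lambda$, $U\in X$ and $u^{\rm obs}\in L^1(Q_0)$. Here $\mathrm{Loss}_1(U;\chi)$ is computed with the sensitivity $\chi$, and $C$ depends on $U^*$, $T_0$, $\Lambda$ and the problem data.*

*Proof.* Compute the residuals of both pairs with $\chi$. Then

$$
r_1^*=(\chi-\chi^*)k,\qquad r_2^*=0,\qquad b_1^*=b_2^*=0 .
$$

In particular, $r_1^*$ is bounded uniformly for $|\chi|\le\Lambda$. Put $\delta_0=\mathrm{Loss}_1(U;\chi)+\|w\|_{L^1(Q_0)}$.

For $t\le T_0$, the right side of (14) is at most $C\delta_0+C\int_0^t\|z\|_1$. Grönwall's lemma and (14) give

$$
\iint_{Q_0}(|w|+|z|+|\nabla z|)\le C\delta_0 .
$$

By (8), $\kappa|r_1^*|\le C(|w|+|z|)$, so Lemma 2 yields $\iint_{Q_0}(p+q)\le C\delta_0$. By (12), the $L^1(Q_0)$ norms of $Y$, $A$ and $a$ are all at most $C\delta_0$.

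Fix $\varphi\in C_c^\infty(Q_0)$ with $\iint k\varphi=1$. Testing (11) with $\varphi$ gives

$$
\Big|\iint\eta\omega r_1^*\varphi\Big|=\Big|\iint\big(Y(\partial_t\varphi+D_u\Delta\varphi)+A\cdot\nabla\varphi+a\varphi\big)\Big|\le C\delta_0 .
$$

Since $0\le1-\eta\omega\le|z|+|w|$, it follows that

$$
|\chi-\chi^*|=\Big|\iint r_1^*\varphi\Big|\le C\delta_0 .
$$

Now (5) on the whole of $[0,T]$ gives $\mathcal E(U,U^*)\le C\delta_0$. The triangle inequality completes the proof. □

For $T_0=T$, the hypothesis on $k$ is necessary: if $k\equiv0$, then $U^*$ solves (1), (2) for every $\chi$.

### 3.2. Explicit examples

In this subsection $\chi,\alpha,\beta>0$, and $U^*=(1,\alpha/\beta)$ is the constant solution. The quantities considered below are continuous on $X$. By Section 2.2, it therefore suffices to construct the examples in $X$ and then approximate them by networks.

The first example shows that $l_3$ cannot be replaced by $l_3'$.

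**Proposition 8.** *Let $\Omega=(-1,1)$ and $1\le s<2$. There is a sequence of $\tanh$ networks along which*

$$
l_1+l_2+\iint_\Sigma\big(|\partial_nu|^s+|\partial_nv|^s\big)\to0,\qquad \iint_Q|u-u^*|\to\infty .
$$

*Proof.* Choose a smooth positive function $\phi$ on $[0,\infty)$ that is constant near $0$ and equals $e^{-y}$ for $y\ge1$. Define $Z$ by $Z(1)=0$ and

$$
\chi\,\phi(y)Z'(y)=D_u\Big(\phi'(y)+\int_y^\infty\phi\Big).
$$

Then $Z=0$ on $[1,\infty)$ and $D_u\phi''-\chi(\phi Z')'=D_u\phi$. For large $\lambda$, put

$$
y=\lambda(x+1),\qquad w=e^{D_u\lambda^2t}\phi(y),\qquad z=Z(y),\qquad \tau=\frac{2\log\lambda}{D_u\lambda^2}.
$$

The pair $U^1=U^*+(w,z)$ has residuals

$$
r_1=\chi\,\partial_{xx}z,\qquad r_2=-D_v\partial_{xx}z-\alpha w+\beta z .
$$

For $t\le\tau$,

$$
\|w(0)\|_1+\|z\|_1\le C/\lambda,\qquad \|w(t)\|_1+\|\partial_{xx}z\|_1\le C\lambda,
$$

and on the boundary $|\partial_nw|\le\lambda^3e^{-2\lambda}$ and $|\partial_nz|\le C\lambda$. Thus the part of the loss coming from $[0,\tau]$ is $O(\lambda^{s-2}\log\lambda)$.

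Let $0\le\zeta\le1$ be a fixed smooth function that equals $1$ on $[-1,0]$ and vanishes near $x=1$. Let $\widehat U$ solve the equations in (1), with (2), for $t\ge\tau$, starting from $(1+\zeta w(\tau),\alpha/\beta)$. These data are smooth, positive and constant near both endpoints. In one dimension the solution is global [23], and it is smooth up to $t=\tau$ because the compatibility conditions hold. We have $\|\widehat U(\tau)-U^1(\tau)\|_1\le C/\lambda$. Conservation of mass gives $\int_\Omega(\widehat u-1)\ge c\lambda$ for all $t\ge\tau$.

Set $U=(1-\rho)U^1+\rho\,\widehat U$, where $\rho(t)$ is smooth and nondecreasing, vanishes for $t\le\tau$, and equals $1$ for $t\ge\tau+\varepsilon$. On $[\tau,\tau+\varepsilon]$, the equation residual is $\rho'(\widehat U-U^1)$ plus terms bounded independently of $\varepsilon$. The normal derivatives are also bounded independently of $\varepsilon$. For $\varepsilon$ small enough, depending on $\lambda$, this interval contributes at most $C/\lambda$ to the loss. Later times contribute nothing.

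The loss therefore tends to zero as $\lambda\to\infty$, while $\iint_Q|u-1|\ge c\lambda T/2$. □

The second example shows that the $L^1$ norm of the density error in (3) cannot be strengthened to another Lebesgue norm when $d\ge3$.

**Proposition 9.** *Let $d\ge3$. There is a sequence of $\tanh$ networks along which $\mathrm{Loss}_1\to0$ and*

$$
\inf_{0\le t\le T}\|u(t)-u^*\|_{L^s(\Omega)}\to\infty\qquad\text{for every }s>1 .
$$

*Proof.* Fix $x_0\in\Omega$. For large $\lambda$, put $y=\lambda(x-x_0)$, $\rho=(1-|y|^2)_+$ and $L=\lambda^d/\log\lambda$. Define the stationary pair $U=U^*+(w,z)$ by

$$
w=L\rho^8,\qquad z=\frac{D_u}\chi\log(1+w).
$$

Then $J=0$, so $r_1=0$ and $b_1=b_2=0$. Also $\|w\|_1+\|z\|_1\le C/\log\lambda$. On $\{|y|<1\}$,

$$
|\Delta_y\log(1+L\rho^8)|\le C\frac{L\rho^6}{1+L\rho^8}\le CL^{1/4}.
$$

Hence $\|\Delta z\|_1\le C\lambda^{2-3d/4}\to0$, and so $\mathrm{Loss}_1(U)\to0$. On the other hand, $\|w\|_{L^s}=c_s\lambda^{d(1-1/s)}/\log\lambda\to\infty$. □

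## 4. Conclusion

As long as the fully parabolic Keller–Segel system has a classical solution, the $L^1$ loss with the total flux on the boundary controls the $L^1$ error linearly and uniformly in time. This holds in every dimension, with no smallness condition and no a priori bound on the network. With observations of the density and nontrivial chemotactic transport, it also controls a sensitivity sought in a bounded range.

The examples show that the form of the boundary loss matters, and that for $d\ge3$ a small $L^1$ loss does not exclude tall spikes of small mass. The estimates do not certify the existence of a solution, and they do not account for quadrature error.
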